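\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{More Users than Files: Approaching the Optimal Load under Uncoded Placement with Quasi-Polynomial File Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When users outnumber files, demands repeat, and a caching system can exploit the repetitions. The optimal load under uncoded placement is known, but the schemes that attain it split each file into exponentially many pieces. This paper shows that, at a fixed ratio of cache size to library size, this cost is necessary for exact optimality and unnecessary for approximate optimality. With $K$ users and $K$ large, a binary linear scheme with files of $K^{O(\log\log K)}$ bits comes within any fixed factor $1+\epsilon$ of the optimal worst-case and average loads under uncoded placement. This holds for every number of files, in centralized and decentralized systems. In contrast, at each nontrivial corner point the Maddah-Ali and Niesen placement is the only uncoded placement with exactly optimal worst-case load, even for two files. We also convert any placement delivery array into schemes that exploit repeated demands, and use this to approach the many-user coded-placement tradeoff of Tian and Chen with quasi-polynomial file size for a fixed number of files. The quasi-polynomial bounds have large constants.
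\end{abstract}

\section{Introduction}
\label{sec:intro}
Coded caching lets one broadcast serve many users at a load that stays bounded as the population grows. Its main cost is that the files must be cut into very many pieces. The cost is most severe when a small library serves a large population.

\subsubsection*{System model}
A server holding $N$ files of $F$ bits broadcasts to $K$ users, each of which can store $M$ files. The caches are filled before the demands are known. The placement is \emph{uncoded} if the caches contain plain bits of the files. Each user then asks for one file, and the \emph{load} is the length of the broadcast divided by $F$. Throughout, $q:=M/N$ and $p:=1-q$.

\subsubsection*{Coordinated cache placement}
The Maddah-Ali and Niesen scheme (MNS)~\cite{man} splits each file into $\binom{K}{t}$ pieces, where $t=Kq$. Its coded delivery has load $\frac{K-t}{t+1}$, which tends to $p/q$ and is optimal under uncoded placement when $N\ge K$~\cite{wtp-opt}. Wan, Tuninetti and Piantanida~\cite{wtp} observed that for $N<K$ repeated demands give a further gain. Their two-step delivery is optimal under uncoded placement for $N=2$. Yu, Maddah-Ali and Avestimehr~\cite{yma} then found the optimum for all $N$. With $r$ distinct demands, their load tends to
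\begin{equation}
D_r(p):=p+p^2+\dots+p^r=\frac{p}{q}\,(1-p^r).
\label{eq:D}
\end{equation}
For small caches, Tian and Chen~\cite{tc} obtained lower loads by coded placement. At fixed $q$, all these schemes have file size exponential in $K$.

\subsubsection*{Un-coordinated cache placement}
In a decentralized system the users fill their caches independently~\cite{man-dec}. The deliveries of~\cite{wtp,yma} extend to this case, and the latter attains~\eqref{eq:D} as $F\to\infty$. The scheme of~\cite{man-dec} needs a file size exponential in $Kq$ to realize its gain~\cite{finite}. Schemes for finite $F$ were proposed in~\cite{finite,jin,wtp-finite}.

\subsubsection*{File size}
Most work on reducing $F$ uses placement delivery arrays (PDAs)~\cite{pda}, which are equivalent to bipartite graphs decomposed into induced matchings. At fixed $q$, this approach has given the load $p/q$ with a smaller exponential file size~\cite{pda,tang}, larger constant loads with subexponential size~\cite{szg}, and a load that is an arbitrarily small power of $K$ with linear size~\cite{std}. The load of a PDA does not depend on the demands, so it is never below $p/q-o(1)$ and misses the factor $1-p^r$ in~\eqref{eq:D}. For $N=2$ and $M=1$, this factor is the entire gain over uncoded delivery. In~\cite{yma} it comes from linear relations among the transmissions, and these relations use the full collection of $\binom Kt$ pieces.

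\subsubsection*{Our contribution}
We ask how large the files must be for the gain from repeated demands to be available.
\begin{itemize}
\item For fixed $q$, the load~\eqref{eq:D} can be approached to any fixed accuracy with uncoded placement and $F=K^{O(\log\log K)}$. One placement does this for all demand vectors, whatever $N$ is, and it can be decentralized.
\item If $N\ge2$ and $t\in[1:K-1]$, then the exactly optimal worst-case load under uncoded placement requires $F\ge\binom Kt$, whatever the delivery.
\item The two-step delivery of~\cite{wtp} and the coded placement of~\cite{tc} can be built from an arbitrary PDA.
\end{itemize}
We know of no earlier scheme that approaches~\eqref{eq:D} with subexponential file size for a fixed $q\in(0,1)$ and a fixed $N\ge2$.

Our placement uses nearly orthogonal directions in a grid. This idea comes from the Ruzsa--Szemer\'edi graphs of Fischer et al.~\cite{fischer}; see also~\cite{gkk,fhs}. By itself it yields PDAs, and so at best the load $p/q$. The new ingredient is the delivery. It is a convolution with coefficients in an exterior algebra, so its linear relations are exact although the directions are only approximately orthogonal. Users then decode from many transmissions jointly.

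\subsubsection*{Paper Outline}
Section~\ref{sec:model} fixes the model and recalls the known optimum. The results are stated and proved in Section~\ref{sec:main} and evaluated in Section~\ref{sec:num}. Section~\ref{sec:concl} lists what remains open. Two algebraic lemmas are proved in the Appendix.

\subsubsection*{Notations}
We write $[a:b]:=\{a,\dots,b\}$, and $\bZ_L$ for the integers modulo $L$. We set $\binom ab=0$ whenever $a<b$. Entropies are in bits.

\section{System Model and Problem Statement}
\label{sec:model}
The files $W_1,\dots,W_N$ are independent and uniform on $\bF_2^F$. User $k$ stores a function $Z_k$ of the files, of at most $MF$ bits. Given the demand vector $\bd\in[1:N]^K$, the server broadcasts a function $X$ of the files, of $R(\bd)F$ bits. User $k$ must recover $W_{d_k}$ from $(X,Z_k)$ without error. As usual, the demands and the placement rules are known to everyone during delivery and are not counted in the load. A scheme for file size $F$ also works for every multiple of $F$.

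Let $\cG_i$ be the set of users demanding $W_i$, and let $r(\bd)$ be the number of nonempty sets $\cG_i$. The worst-case load is $\max_\bd R(\bd)$, and the average load is taken over uniform $\bd$. Define
\begin{equation}
R_{\rm u}(K,t,r):=\frac{\binom K{t+1}-\binom{K-r}{t+1}}{\binom Kt}
=\sum_{h=1}^r\frac{\binom{K-h}t}{\binom Kt}.
\label{eq:Ru}
\end{equation}
We use the following result of~\cite{yma}. Under uncoded placement, with unrestricted file size and integer $t=Kq$, the minimum worst-case load is $R_{\rm u}(K,t,\min\{N,K\})$, and the minimum average load is the expectation of $R_{\rm u}(K,t,r(\bd))$. For other $q$, the minima are given by linear interpolation.

For $h\le K$, the $h$th term of~\eqref{eq:Ru} is the probability that a random $t$-subset of $[1:K]$ avoids $h$ given elements. It is at most $(1-t/K)^h$, so
\begin{equation}
R_{\rm u}(K,t,r)\le D_r(1-t/K).
\label{eq:RuD}
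\end{equation}
Our problem is to determine how large $F$ must be to approach these minima, and to attain them.

\section{Main Results}
\label{sec:main}
For $0<\delta<q<1$, let $L$ be the smallest odd integer with $L\ge4/\delta$, and let $\tau:=\lfloor qL\rfloor-3$. Then $1\le\tau\le L-4$. Neither parameter depends on $K$ or $N$.

\begin{thm}[Centralized]
\label{thm:cen}
Let $K\ge2$, $N\ge1$, $0<\delta<q<1$ and $m:=\lceil4L^2\ln K\rceil$. There is a scheme with uncoded placement, $\bF_2$-linear delivery and file size
\begin{equation}
F=\binom L\tau(Lm)^m
\label{eq:F}
\end{equation}
such that, for every demand vector $\bd$,
\begin{equation}
R(\bd)\le R_{\rm u}(L,\tau,r(\bd))\le D_{r(\bd)}(p+\delta).
\label{eq:load}
\end{equation}
For fixed $\delta$, the file size is $K^{O(\log\log K)}$.
\end{thm}

\begin{cor}
\label{cor:opt}
Fix $q\in(0,1)$ and $\epsilon>0$. For all sufficiently large $K$ and all $N$, a scheme with uncoded placement and $F=K^{O(\log\log K)}$ has worst-case and average loads within a factor $1+\epsilon$ of their minima under uncoded placement. The factor becomes $1+o(1)$ with $\log F=O((\log K)^3\log\log K)$. These bounds are uniform in $N$.
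\end{cor}

The users need not coordinate.

\begin{thm}[Decentralized]
\label{thm:dec}
In Theorem~\ref{thm:cen}, take instead $m:=\lceil2L^2\ln(K^2/\eta)\rceil$, where $0<\eta\le1$. There is a distribution on uncoded cache contents, for the file size~\eqref{eq:F}, with the following property. If at most $K$ users draw their caches independently from it, then with probability greater than $1-\eta$ the load~\eqref{eq:load} is achievable for all demand vectors.
\end{thm}

The next result starts from an arbitrary PDA, described as a graph. A \emph{$(K,a,b,g)$-array} is a bipartite graph with sides $\cA$ and $\cB$, of sizes $a$ and $b$, whose edges are partitioned into matchings $\cM_1,\dots,\cM_K$ of $g\ge1$ edges each. The matchings are induced: if $\cM_k$ has endpoint sets $\cA_k\subseteq\cA$ and $\cB_k\subseteq\cB$, then no edge of another matching joins $\cA_k$ to $\cB_k$. The usual scheme of this PDA has $a$ pieces per file, uncached fraction $g/a$ and load $b/a$.

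\begin{thm}[Arbitrary arrays]
\label{thm:pda}
Let $N\ge2$.

(a) A $(K,a,b,g)$-array gives a scheme for $K$ users with uncoded placement, $F=(a+b)\lceil\log_2(Nb)\rceil$, and
\[
\frac MN=\frac a{a+b},\qquad
R(\bd)=\frac{r(\bd)\,b-(r(\bd)-1)g}{a+b}.
\]

(b) An $(NK,a,b,g)$-array gives a scheme for $K$ users with coded placement, $F=Na(a+b)$, and
\[
M=\frac{Na-(N-1)g}{a+b},\qquad R(\bd)=\frac{Nb}{a+b}.
\]

(c) For fixed $N$, $\alpha\in(0,1)$ and $\epsilon>0$, coded placement achieves
\[
M\le\alpha+(N-1)\alpha^2+\epsilon,\qquad R(\bd)\le N(1-\alpha)+\epsilon
\]
for all $\bd$, with $F=K^{O(\log\log K)}$.
\end{thm}

Suppose that a family of arrays approaches the MNS limit, that is, $g/a\to p$ and $b/a\to p/q$. Then the cache ratio in (a) tends to $q$ and the worst-case load tends to $p+(N-1)p^2$. This is the many-user load of~\cite{wtp}, and it equals $D_2(p)$ for $N=2$. Thus, for two files, any file size bound for such PDAs carries over, up to a logarithmic factor, to the optimal many-user load under uncoded placement. The curve in (c) is the many-user limit of the tradeoff in~\cite{tc}.

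Finally, the slack in Corollary~\ref{cor:opt} cannot be removed.

\begin{thm}[Lower bounds on the file size]
\label{thm:conv}
Let $N,K\ge2$.

(a) Let $t=Kq\in[1:K-1]$. Suppose that a scheme with uncoded placement and arbitrary delivery has worst-case load $R_{\rm u}(K,t,\min\{N,K\})$. Then, for each file and each set of $t$ users, exactly $F/\binom Kt$ bits of that file are cached by those users and no others. In particular, $F\ge\binom Kt$.

(b) A scheme with arbitrary placement, $\bF_2$-linear delivery and worst-case load below $N-M$ has $F\ge\sqrt{K/N^3}$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:cen}}
\label{sec:cen}
We work in the exterior algebra
\[
\Lambda:=\bF_2[e_0,\dots,e_{L-1}]/(e_0^2,\dots,e_{L-1}^2).
\]
It is commutative, and every linear form in it has square zero. Its degree-$h$ part $\Lambda^h$ is spanned by the products of $h$ distinct generators and has dimension $\binom Lh$. The first lemma will bound the load, and the second will give decodability. Both are proved in the Appendix.

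\begin{lem}
\label{lem:rank}
Let $T_{i,s}$, for $i\in[1:r]$ and $s\in[0:L-1]$, be pairwise commuting linear operators on a finite-dimensional $\bF_2$-space $V$. The map
\[
(U_1,\dots,U_r)\longmapsto\sum_{i=1}^r\sum_{s=0}^{L-1}e_s\,T_{i,s}U_i
\]
from $(V\otimes\Lambda^\tau)^r$ to $V\otimes\Lambda^{\tau+1}$ has rank at most
\[
\left[\binom L{\tau+1}-\binom{L-r}{\tau+1}\right]\dim V.
\]
\end{lem}

\begin{lem}
\label{lem:unique}
Let $\pi$ be a permutation of a finite set $\Omega$, and let $\ell:\Omega\to\bZ_L$ satisfy $\ell(\pi x)=\ell(x)+1$. For $U:\Omega\to\Lambda$ put
\[
(\partial U)(x):=\sum_{s=0}^{L-1}e_s\,U(\pi^sx).
\]
If $U$ takes values in $\Lambda^\tau$, and both $U$ and $\partial U$ vanish at every $x$ with $\ell(x)\in[0:\tau]$, then $U=0$.
\end{lem}

When $\dim V=1$, Lemma~\ref{lem:rank} is the count of redundant transmissions in~\cite{yma,slfr}. We need it with operators in place of scalars.

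\subsubsection*{Placement Phase}
Choose $u_1,\dots,u_K\in\{-1,1\}^m$ such that
\begin{equation}
|\langle u_j,u_k\rangle|\le m/L\qquad\text{for all }j\ne k.
\label{eq:orth}
\end{equation}
For independent uniform vectors, Hoeffding's inequality and a union bound show that~\eqref{eq:orth} fails with probability at most
\begin{equation}
K(K-1)\exp\!\big(-m/(2L^2)\big).
\label{eq:fail}
\end{equation}
This is less than $1$, so such vectors exist.

Let $\Omega:=\bZ_{Lm}^m$. User $k$ gives each $x\in\Omega$ the label
\[
\ell_k(x):=\left\lfloor\frac{\langle u_k,x\rangle\bmod Lm}{m}\right\rfloor\in\bZ_L .
\]
The map $x\mapsto\langle u_k,x\rangle$ is a homomorphism onto $\bZ_{Lm}$, so all labels occur equally often. Moreover, for integers $|s|<L$,
\begin{align}
\ell_k(x+su_k)&=\ell_k(x)+s,\label{eq:own}\\
\ell_k(x+su_j)&\in\ell_k(x)+\{-1,0,1\}\quad(j\ne k).\label{eq:other}
\end{align}
These hold because $\langle u_k,u_k\rangle=m$ and $|s\langle u_k,u_j\rangle|<m$.

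Regard each file as a function $W_i:\Omega\to\Lambda^\tau$, which gives the file size~\eqref{eq:F}. User $k$ stores $W_i(x)$ for all $i$ and all $x$ with
\[
\ell_k(x)\in\{-1,0,\dots,\tau+1\}.
\]
This placement is uncoded and stores a fraction $(\tau+3)/L\le q$ of each file.

\subsubsection*{Delivery Phase}
Fix $\bd$ and let $r=r(\bd)$.

\textbf{Step 1:} The server computes $Y:\Omega\to\Lambda^{\tau+1}$, defined by
\begin{equation}
Y(x):=\sum_{j=1}^K\sum_{s=0}^{L-1}e_s\,W_{d_j}(x+su_j).
\label{eq:Y}
\end{equation}
We show that $Y$ suffices for user $k$. Let $\ell_k(x)\in[0:\tau]$. By~\eqref{eq:other}, the user can compute every term of~\eqref{eq:Y} with $j\ne k$ from its cache. At all such $x$ it therefore knows both
\[
W_{d_k}(x)\qquad\text{and}\qquad\sum_{s=0}^{L-1}e_s\,W_{d_k}(x+su_k).
\]
By~\eqref{eq:own}, Lemma~\ref{lem:unique} applies with $\pi x=x+u_k$ and $\ell=\ell_k$. It shows that any two files consistent with these values have zero difference. Hence the user recovers $W_{d_k}$ by solving a linear system.

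\textbf{Step 2:} The server removes the redundancy in $Y$. On $V=\bF_2^\Omega$, define for each demanded file $i$
\[
(T_{i,s}f)(x):=\sum_{j\in\cG_i}f(x+su_j).
\]
These operators commute, since they are sums of translations of an abelian group. Also $Y=\sum_i\sum_se_sT_{i,s}W_i$. By Lemma~\ref{lem:rank}, $Y$ lies in a subspace of dimension at most
\[
\left[\binom L{\tau+1}-\binom{L-r}{\tau+1}\right]|\Omega|
=R_{\rm u}(L,\tau,r)\,F.
\]
This subspace depends only on $\bd$ and the vectors $u_j$. The server sends the coordinates of $Y$ in an agreed basis of it, and each user reconstructs $Y$.

This proves the first inequality of~\eqref{eq:load}. The second follows from~\eqref{eq:RuD} and $1-\tau/L\le p+4/L\le p+\delta$. Finally,
\begin{equation}
\log_2F\le L+m\log_2(Lm),
\label{eq:logF}
\end{equation}
which is $O(\log K\log\log K)$ for fixed $\delta$. \hfill\qed

\subsubsection*{Example}
Let both files of a two-file library be demanded, and put $v_i:=\sum_se_sT_{i,s}$. Then $Y=v_1W_1+v_2W_2$. Since $v_1^2=v_2^2=0$ and $v_1v_2=v_2v_1$, we have $v_1v_2Y=0$. This relation holds however the users are divided between the files. Step~2 reduces the load from $\frac{L-\tau}{\tau+1}\approx p/q$ to at most
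\[
\frac{L-\tau}L+\frac{(L-\tau)(L-\tau-1)}{L(L-1)}\approx p+p^2 .
\]

\subsection{Proof of Corollary~\ref{cor:opt}}
Let $t$ be $\lfloor Kq\rfloor$ or $\lceil Kq\rceil$. As $K\to\infty$, the $h$th term of~\eqref{eq:Ru} tends to $p^h$, and for large $K$ it is at most $(1-q/2)^h$. By dominated convergence, $R_{\rm u}(K,t,r)\to D_r(p)$ uniformly in $r$. Also, for every $r\ge1$, we have $D_r(p)\ge p$ and
\begin{align*}
D_r(p+\delta)-D_r(p)&\le\sum_{h\ge1}\big[(p+\delta)^h-p^h\big]\\
&=\frac{\delta}{q(q-\delta)}.
\end{align*}
Compare~\eqref{eq:load} with the minima in Section~\ref{sec:model}. A sufficiently small constant $\delta$ gives the first claim. Taking $\delta=1/\ln K$ and using~\eqref{eq:logF} gives the second. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:dec}}
\subsubsection*{Placement Phase}
Each user draws its own $u_k$ uniformly from $\{-1,1\}^m$ and fills its cache as in Section~\ref{sec:cen}. That rule does not involve the vectors of other users.

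\subsubsection*{Delivery Phase}
With the new value of $m$, the probability~\eqref{eq:fail} is less than $\eta$. Whenever~\eqref{eq:orth} holds, the delivery of Section~\ref{sec:cen} achieves~\eqref{eq:load} for every $\bd$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:pda}}
We index the symbols of a file by \emph{both} sides of the graph. Thus a file is a function $W$ from $\cA\cup\cB$ to a field of characteristic two. Let $P_kW$ be its restriction to $(\cA\setminus\cA_k)\cup\cB_k$, which consists of $a$ symbols. For a set $\cG$ of matching indices, define $b$ symbols by
\[
(C_\cG W)(y):=W(y)+\sum_{j\in\cG}\ \sum_{x:(x,y)\in\cM_j}W(x),\quad y\in\cB.
\]
Let $y\in\cB_k$. Since $\cM_k$ is induced, every term with $j\ne k$ has $x\notin\cA_k$. This has two consequences.
\begin{enumerate}
\item[(i)] If $k\in\cG$, then $P_kW$ and $C_\cG W$ determine $W$. Indeed, the symbols indexed by $\cB_k$ reveal $W$ on $\cA_k$. Then $W$ is known on all of $\cA$, and $C_\cG W$ reveals it on $\cB$.
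\item[(ii)] If $k\notin\cG$, then the $g$ symbols of $C_\cG W$ indexed by $\cB_k$ are binary linear combinations of $P_kW$. These combinations are linearly independent, because $W(y)$ occurs only in the one indexed by $y$.
\end{enumerate}

\subsubsection*{Part (a)}
Use the field with $2^{\lceil\log_2(Nb)\rceil}$ elements. User $k$ stores $P_kW_i$ for all $i$. With $r=r(\bd)$, the server forms the $rb$ symbols $C_{\cG_i}W_i$ of the demanded files. By (ii), each user already knows $(r-1)g$ of them.

We now apply the second step of~\cite{wtp}. The server multiplies these symbols by a Vandermonde matrix with $rb$ distinct nodes and $rb-(r-1)g$ rows. All its maximal square submatrices are invertible. Hence each user recovers all $rb$ symbols, and then its file by (i).

\subsubsection*{Part (b)}
Index the matchings by pairs $(k,i)\in[1:K]\times[1:N]$. Use the field with $2^{Na}$ elements, and let $\beta_1,\dots,\beta_{Na}$ be a basis of it over $\bF_2$. Let $z_k$ be the column of $Na$ symbols $(P_{(k,i)}W_i)_{i\in[1:N]}$, and put $\nu:=Na-(N-1)g$. As in~\cite{tc}, the cache holds parities of a rank-metric code: user $k$ stores $Hz_k$, where
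\[
H:=\big(\beta_c^{2^h}\big)_{h\in[0:\nu-1],\,c\in[1:Na]}.
\]
The server sets $\cG:=\{(j,d_j):j\in[1:K]\}$ and sends $C_\cG W_i$ for all $i$.

Apply (ii) to the indices $(k,i)$ with $i\ne d_k$. User $k$ learns $Ez_k$, for a binary matrix $E$ of rank $(N-1)g$. The kernel of $E$ is spanned by the columns of a binary $Na\times\nu$ matrix $Q$ of rank $\nu$. Squaring is additive, so $HQ$ is the Moore matrix of $\nu$ elements that are linearly independent over $\bF_2$. It is therefore invertible. Thus $Ez_k$ and $Hz_k$ determine $z_k$. The user now has $P_{(k,d_k)}W_{d_k}$ and decodes by (i).

\subsubsection*{Part (c)}
We use an unbalanced form of the graphs of~\cite{fischer,gkk}. Take $\Omega$ and the labels of Section~\ref{sec:cen}, with $NK$ in place of $K$ and $\alpha$ in place of $q$. Put
\begin{gather*}
\cI:=[0:\tau],\qquad\cJ:=[\tau+2:L-2],\\
\cA:=\Omega\times\cI,\qquad\cB:=\Omega\times\cJ.
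\end{gather*}
For each $x$ with $c:=\ell_k(x)\in\cJ$ and each $h\in\cI$, let $\cM_k$ join $(x,h)$ to $(x+(h-c)u_k,c)$. By~\eqref{eq:own}, this is a perfect matching between $\ell_k^{-1}(\cJ)\times\cI$ and $\ell_k^{-1}(\cI)\times\cJ$. The sets $\cI$ and $\cJ$ are at cyclic distance $2$. By~\eqref{eq:other}, no edge of another matching joins these endpoint sets. We obtain an array with
\[
\frac ba=\frac{L-\tau-3}{\tau+1},\qquad\frac ga=\frac{L-\tau-3}L.
\]
As $L\to\infty$, these ratios tend to $(1-\alpha)/\alpha$ and $1-\alpha$. Apply part (b) with a sufficiently large constant $L$. \hfill\qed

\subsubsection*{Example}
Let $K\ge4$ be even, and take the hypercube of dimension $K/2$. Color each edge by its direction and by the bit that its even-weight endpoint has in that direction. This gives $K$ induced matchings~\cite[Prop.~3.1]{fhs}, with $a=b=2g=2^{K/2-1}$. For $N=2$ and $M=1$, part (a) gives load $3/4$ with $2^{K/2}$ pieces per file, whereas the usual scheme of this array has load $1$.

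\subsection{Proof of Theorem~\ref{thm:conv}}
\subsubsection*{Part (a)}
We examine the case of equality in the converse of~\cite{wtp-opt,wtp,yma}. Put $r:=\min\{N,K\}\ge2$ and $R:=R_{\rm u}(K,t,r)$. Let $n_i(\cS)$ be the number of bits of $W_i$ cached by no user in $\cS$.

Take users $k_1,\dots,k_r$ who demand distinct files $i_1,\dots,i_r$. Let $E_h$ consist of the caches and demanded files of the first $h$ of them. Decodability gives
\begin{align}
H(X|E_{h-1})&\ge H(X|E_{h-1},Z_{k_h})\nonumber\\
&=n_{i_h}(\{k_1,\dots,k_h\})+H(X|E_h).
\label{eq:chain}
\end{align}
Summing over $h$,
\begin{equation}
RF\ge\sum_{h=1}^rn_{i_h}(\{k_1,\dots,k_h\}).
\label{eq:acyclic}
\end{equation}
Let $x_s$ be the fraction of the library cached by exactly $s$ users, so that $\sum_ssx_s\le t$. Averaging~\eqref{eq:acyclic} over all ordered choices of distinct users and distinct files gives
\[
R\ge\sum_{s=0}^Kx_sc(s),\qquad
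c(s):=\sum_{h=1}^r\frac{\binom{K-s}h}{\binom Kh}.
\]
Every term of $c$ is nonincreasing and convex on $[0:K]$. The first is strictly decreasing and the second is strictly convex. Since $c(t)=R$, Jensen's inequality forces $x_t=1$, and \emph{every} instance of~\eqref{eq:acyclic} is an equality.

Each bit is thus missed by exactly $w:=K-t$ users. Any two $w$-sets are connected by single exchanges, so it suffices to prove
\begin{equation}
n_i(\cS\cup\{j\})=n_i(\cS\cup\{j'\})
\label{eq:swap}
\end{equation}
for all $i$, all $\cS$ of size $w-1$, and all distinct $j,j'\notin\cS$.

Suppose first that $w\le r$. In~\eqref{eq:acyclic}, list $\cS$ first and take $i_w=i$, with $k_w=j$ or $k_w=j'$. The terms with $h>w$ vanish and the terms with $h<w$ agree. Both sums equal $RF$, which gives~\eqref{eq:swap}.

Suppose now that $w>r$, so that $r=N$. Choose a demand vector in which exactly $j$ and $j'$ demand $W_i$, and every other file is demanded by some user in $\cS$. Let $\cU_k$ be the set of bits of $W_i$ that user $k$ does not cache. For a set $\cU$ of bits of $W_i$, define
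\[
\phi(\cU):=H(X\mid\text{all library bits outside }\cU).
\]
The function $\phi$ is nondecreasing. It is also submodular, because joint entropy is submodular and the library bits are independent. The bits outside $\cU\cap\cU_j$ include the cache of user $j$, so together with $X$ they determine $W_i$. Hence
\[
\psi(\cU):=\phi(\cU)-|\cU\cap\cU_j|\ge0.
\]
Since $\psi$ is nonnegative and submodular, its zeros are closed under intersection.

Let $\cI\subseteq\cS$ contain exactly one user demanding each file other than $W_i$, and put $\cU_\cI:=\bigcap_{k\in\cI}\cU_k$. List $\cI$ first and $j$ last. Then $H(X|E_{N-1})=\phi(\cU_\cI)$. Sum~\eqref{eq:chain} over $h<N$ and compare with the equality in~\eqref{eq:acyclic}. This gives
\[
\phi(\cU_\cI)\le n_i(\cI\cup\{j\})=|\cU_\cI\cap\cU_j|,
\]
so $\psi(\cU_\cI)=0$. Every user of $\cS$ belongs to some such $\cI$. Intersecting over all of them gives
\[
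n_i(\cS\cup\{j\})=\phi\Big(\bigcap_{k\in\cS}\cU_k\Big).
\]
The same argument applies to $j'$, with the same demand vector and the same $\phi$. This proves~\eqref{eq:swap}.

\subsubsection*{Part (b)}
The information in a linear broadcast is determined by its row space in $\bF_2^{NF}$, and there are at most $2^{N^2F^2}$ such spaces. Fix one that the scheme uses. A cache and this broadcast together contain fewer than $NF$ bits, so each user can recover at most $N-1$ of the files from them. The row space therefore serves at most $(N-1)^K$ demand vectors. Hence
\[
N^2F^2\ge K\log_2\frac N{N-1}\ge\frac KN ,
\]
as claimed. \hfill\qed

\section{Numerical Results}
\label{sec:num}
\subsection{Load}
Table~\ref{tab} compares worst-case loads at $M=1$ as $K\to\infty$. The MNS column allows memory sharing between coded and uncoded delivery. It is the lower convex envelope of $\min\{N-M,\,N/M-1\}$, which equals $N-(N+1)^2/(4N)$ at $M=1$. The last column is the limit of~\eqref{eq:load} as $\delta\to0$, and it applies to both centralized and decentralized systems.

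\begin{table}[t]
\centering
\caption{Many-user worst-case loads at $M=1$.}
\label{tab}
\begin{tabular}{cccc}
\toprule
$N$ & Uncoded delivery & MNS & Theorems~\ref{thm:cen} and~\ref{thm:dec}\\
\midrule
2 & 1 & 0.875 & 0.750\\
4 & 3 & 2.438 & 2.051\\
10 & 9 & 6.975 & 5.862\\
\bottomrule
\end{tabular}
\end{table}

\subsection{File Size}
Let $N=2$ and $M=1$. With $L=101$ and $\tau=47$, Theorem~\ref{thm:cen} gives a load of at most $0.819$ for every $K$. The value of $\log_2F$ is about $2.2\cdot10^7$ for $K=10^9$ and about $3.0\cdot10^7$ for $K=10^{12}$, while for the MNS placement it is about $K$. The theorem changes the growth rate of the file size, but it does not give a practical scheme.

Theorem~\ref{thm:pda} already helps for small systems. For $K=10$, the hypercube example has load $0.75$ with $32$ pieces per file. The optimal load under uncoded placement is $13/18\approx0.722$, and by Theorem~\ref{thm:conv} it requires $252$ pieces.

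\section{Conclusion and Further Work}
\label{sec:concl}
At a fixed cache ratio, the optimal load under uncoded placement, including the gain from repeated demands, can be approached with quasi-polynomial file size and without coordination. Attaining the worst-case optimum exactly at a nontrivial corner point forces the MNS placement.

We have not determined the smallest file size for approximate optimality. For a fixed library and linear delivery, it lies between $\Omega(\sqrt K)$ and $K^{O(\log\log K)}$. For two files, Theorem~\ref{thm:pda} turns any smaller PDAs near the MNS limit into a better upper bound. We have no such reduction for three or more files, where our proof uses commuting translations. Reducing the constants is a further open question.

\appendix
\subsubsection*{Proof of Lemma~\ref{lem:rank}}
If $r\ge L$, the bound is the dimension of the target space. Let $r<L$. Introduce an indeterminate $z$, extend scalars to $\bF_2(z)$, and replace $T_{i,i-1}$ by $T_{i,i-1}+zI$ for each $i$. The original map is the specialization $z=0$, so it suffices to bound the rank of the new map.

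Let $\mathcal R$ be the commutative unital $\bF_2(z)$-algebra generated by the operators. Consider the new block matrix $(T_{i,s})$ with $i\in[1:r]$ and $s\in[0:r-1]$. Its determinant as an operator on $V^r$ is a monic polynomial in $z$, so it is invertible. By the Cayley--Hamilton theorem, its inverse has entries in $\mathcal R$. With $v_i:=\sum_sT_{i,s}e_s$, it follows that
\[
v_1,\dots,v_r,\ e_r,\dots,e_{L-1}
\]
is a basis of the free $\mathcal R$-module $\mathcal R\otimes\Lambda^1$.

The products of $\tau+1$ distinct members of this basis form a basis of the exterior power $\mathcal R\otimes\Lambda^{\tau+1}$. Tensoring over $\mathcal R$ with $V$ writes $V\otimes\Lambda^{\tau+1}$ as a direct sum of copies of $V$, one for each product. Every sum $\sum_iv_iU_i$ lies in the copies whose product contains some $v_i$. There are $\binom L{\tau+1}-\binom{L-r}{\tau+1}$ of these. \hfill\qed

\subsubsection*{Proof of Lemma~\ref{lem:unique}}
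We have $\partial^2=0$, because $e_s^2=0$ and the remaining terms cancel in pairs. It is therefore enough to prove the following claim, and to apply it first to $\partial U$ and then to $U$.

\emph{Claim.} Let $h\le\tau+1$. If $G:\Omega\to\Lambda^h$ vanishes on $\ell^{-1}([0:\tau])$ and $\partial G=0$ everywhere, then $G=0$.

Extend scalars to the algebraic closure of $\bF_2$, and suppose that the space of such $G$ is nonzero. This space is finite-dimensional and invariant under composition with $\pi^L$, which preserves labels. Choose an eigenvector $G$ in it. The eigenvalue is nonzero, so we may write $G(\pi^Lx)=\lambda^LG(x)$ with $\lambda\ne0$.

Choose $x_0$ with $\ell(x_0)=0$ in an orbit of $\pi$ on which $G$ is not identically zero. The function
\[
f(y):=\lambda^{-y}G(\pi^yx_0)
\]
has period $L$, is not identically zero, and vanishes on $[0:\tau]$. From $\partial G=0$ we get
\begin{equation}
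\sum_{s=0}^{L-1}\lambda^se_s\,f(y+s)=0\qquad\text{for all }y.
\label{eq:conv}
\end{equation}
Since $L$ is odd, there is a primitive $L$th root of unity $\omega$, and the Fourier transform on $\bZ_L$ is invertible. Write
\[
f(y)=\sum_{b\in\bZ_L}\omega^{by}f_b,\qquad
\gamma_b:=\sum_{s=0}^{L-1}\lambda^s\omega^{bs}e_s.
\]
The forms $\gamma_b$ are a basis of $\Lambda^1$. Hence the products $\gamma_\cS:=\prod_{b\in\cS}\gamma_b$ with $|\cS|=h$ are a basis of $\Lambda^h$, and likewise in degree $h+1$.

Equation~\eqref{eq:conv} says that $\gamma_bf_b=0$ for every $b$. So $f_b$ involves only products $\gamma_\cS$ with $b\in\cS$. The coefficient of $\gamma_\cS$ in $f(y)$ is consequently of the form
\[
\sum_{b\in\cS}c_{b,\cS}\,\omega^{by}.
\]
This sum has at most $\tau+1$ terms and vanishes at $y=0,\dots,\tau$. As in the BCH bound, the resulting Vandermonde system forces every $c_{b,\cS}$ to be zero. Thus $f=0$, a contradiction. \hfill\qed

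\end{document}
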